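\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\Zm}{\mathbb{Z}_m}

\begin{document}
\title{The Optimal Length of Private Pliable Index Coding with Circular Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Pliable Index CODing (PICOD), each user must decode $t$ new messages, chosen by the transmitter, and must learn nothing about any other individual message that it lacks. This paper considers $m$ messages on a circle, with one user for each arc of $s<m/2$ consecutive messages. For $t=1$, Liu and Tuninetti determined the best linear code length to within one transmission and asked whether their scheme is information theoretically optimal. We prove that it is. Apart from the known infeasible case of $s=1$ and odd $m$, the optimal length over all codes is exactly $\ceil{m/s}-\floor{m/(2s)}$.

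For $t=1$ and $s\geq2$ we also find a sharp leakage threshold. Letting users learn a fraction $\lambda<1/s$ of each undesired message saves at most $2\lambda<1$ transmissions, whereas at $\lambda=1/s$ four transmissions suffice for every $m$. For general $t$ and no leakage, the optimal length equals $tm/((t+1)s)$ when $(t+1)s$ divides $m$, and is within $2t$ of this value whenever $s\geq2$ and $m\geq2(t+1)s$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Pliable Index Coding (PICOD)}
In Index Coding (IC)~\cite{bbjk}, a transmitter broadcasts to users who already hold some of the messages and who each request a specific new one. Brahma and Fragouli~\cite{bf} introduced PICOD, in which any new message satisfies a user, so that the transmitter may choose the demands. This freedom can shorten the code considerably. For example, when the side information sets are arcs of a circle, two transmissions always suffice~\cite{tight}.

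\paragraph{Private PICOD}
Security against eavesdroppers in IC was studied in~\cite{dau}, and privacy among the users in~\cite{pic}. Sasi and Rajan~\cite{sr} constructed pliable codes in which every user holds $s$ consecutive messages out of $m$ and decodes exactly one more. Liu and Tuninetti~\cite{lt} gave this problem an information theoretic formulation and allowed the side information sets to be shifted by more than one position. Their main theorem gives an optimal length of one or two for part of the parameter range. In the remaining feasible cases, all of which have $s<m/2$, it bounds the best scalar linear length by
\begin{equation}
\label{eq:old}
\Big\lceil\frac{\floor{m/s}}{2}\Big\rceil\leq\ell^\star_{\rm lin}\leq
\Big\lceil\frac{\floor{m/s}}{2}\Big\rceil+
\begin{cases}0,& s\mid m,\\ 1,& s\nmid m.\end{cases}
\end{equation}
Two questions were left open in~\cite{lt}. The first is which side of~\eqref{eq:old} is correct, and in particular whether the optimum can decrease as $m$ grows. The second is whether nonlinear codes can do better.

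Later work~\cite{dec1,dec2,target} concerns the decentralized problem, in which the users transmit. The summary in~\cite[Table~I]{dec1} lists only linear-code bounds for the centralized private problem with $s<m/2$. We know of no converse for unrestricted codes in this regime beyond the bound of at most two inherited from~\cite{tight}.

\paragraph{Contributions and Paper Organization}
We answer both questions by proving that the upper bound in~\eqref{eq:old} is optimal among all codes. We then show, for $s\geq2$, that the number of whole transmissions is unchanged by any leakage below a fraction $1/s$ of each message, and that this threshold is sharp. Finally, we treat $t$ desired messages per user, a model defined in~\cite{lt} but analyzed there only for $t=1$.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} treats one desired message, Section~\ref{sec:t} treats $t$ desired messages, and Section~\ref{sec:concl} concludes. The two main propositions are proved in the Appendices.

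\section{System Model}
\label{sec:model}

A transmitter has $m$ independent uniform messages $w_j$, $j\in\Zm$, of $\kappa$ bits each. We identify a message with its index and write $W_S=(w_j)_{j\in S}$. User $u_i$ \emph{holds} the messages in a set $A_i$ and \emph{misses} the others.

A code for the private PICOD$(t)$ assigns to each user a fixed demand set $D_i\subseteq\Zm\setminus A_i$ of size $t$. It broadcasts a codeword $X$ of $\kappa\ell$ bits, and $\ell$ is called its length, or number of transmissions. The encoder may be nonlinear and may use private randomness. Let $K_i=A_i\cup D_i$. For $t=1$ we write $D_i=\{d_i\}$.

The code is \emph{$(\lambda,\epsilon)$-valid} if every user $u_i$ recovers $W_{D_i}$ from $(X,W_{A_i})$ with error probability at most $\epsilon$, and
\begin{equation}
\label{eq:privacy}
I(w_j;X,W_{A_i})\leq(\lambda+\epsilon)\kappa\quad\text{for all } j\notin K_i .
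\end{equation}
The optimal length at leakage $\lambda\geq0$ is
\[
\ell_t^\star(\lambda)=\lim_{\epsilon\downarrow0}\ \inf\{\ell:\text{a $(\lambda,\epsilon)$-valid code exists}\},
\]
where the infimum ranges over all $\kappa$, and $\ell$ need not be an integer. The case $\lambda=0$ is the problem of~\cite{lt} with its tolerance $\epsilon$ sent to zero. We abbreviate $\ell_t^\star=\ell_t^\star(0)$.

\subsection{Circular Side Information}
Let $[a:b]$ denote the integers from $a$ to $b$, read modulo $m$, and empty if $b<a$. For a divisor $g$ of $m$, there is one user $u_i$ for each multiple $i$ of $g$ in $\Zm$, with
\[
A_i=[i:i+s-1].
\]
We call these sets \emph{windows}. Up to relabeling, this is the size-$s$ circular-$h$ shift model of~\cite{lt} with $g=\gcd(m,h)$.

The bounds~\eqref{eq:old} concern $t=1$ and the parameters
\begin{equation}
\label{eq:regime}
1\leq s<m/2,\quad\text{and either } g=1 \text{ or } s=g=2 .
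\end{equation}
The case $s=1$ with $m$ odd is infeasible~\cite{sr,lt}.

\section{Main Results}
\label{sec:main}

Define
\[
L=\Big\lceil\frac ms\Big\rceil-\Big\lfloor\frac m{2s}\Big\rfloor .
\]

\begin{thm}
\label{thm:exact}
Assume~\eqref{eq:regime}, with $m$ even if $s=1$. Then $\ell_1^\star=L$. This length is attained by a binary scalar linear code with zero error and zero leakage.
\end{thm}

\begin{thm}
\label{thm:leak}
Assume~\eqref{eq:regime} and $s\geq2$.
\begin{itemize}
\item If $0\leq\lambda<1/s$, then
\[
L-2\lambda\leq\ell_1^\star(\lambda)\leq L,
\]
and in particular $\ceil{\ell_1^\star(\lambda)}=L$. If moreover $s\mid m$, then $\ell_1^\star(\lambda)=L$.
\item If $\lambda\geq1/s$, then $\ell_1^\star(\lambda)\leq4$.
\end{itemize}
\end{thm}

\begin{thm}
\label{thm:t}
Let $g=1$, $s,t\geq1$, and $m=(t+1)sq+r$ with $q\geq1$ and $0\leq r<(t+1)s$. Then
\[
\ell_t^\star\geq tq+\floor{r/s}.
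\]
If $r=0$, then $\ell_t^\star=tq$. If $s\geq2$ and $q\geq2$, then $\ell_t^\star\leq tq+2t$.
\end{thm}

The number $L$ is the upper bound in~\eqref{eq:old}, so the new content of Theorem~\ref{thm:exact} is the converse. It removes the linearity assumption, and when $s\nmid m$ it is stronger than~\eqref{eq:old} by one transmission even for linear codes. It also shows that the optimum is not monotonic in $m$. For $s=2$, $g=1$ and $m=10,11,12$, the example raised in~\cite{lt}, the optimal lengths are $3,4,3$.

By Theorem~\ref{thm:leak}, the optimal length is about $m/(2s)$ for every $\lambda<1/s$, and drops to a constant at $\lambda=1/s$. Hence, for $s\geq2$, no converse that grows with $m$ can hold for unrestricted codes if the tolerance in~\cite{lt} is kept fixed at $1/s$ or more.

Theorem~\ref{thm:t} shows that, for $s,q\geq2$, the length $\ell_t^\star$ is within $2t$ of $\frac{t}{t+1}\cdot\frac ms$. The gap does not depend on $m$ or $s$.

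\section{Proof of Theorems~\ref{thm:exact} and~\ref{thm:leak}}
\label{sec:proof}

Section~\ref{sub:ach} gives a code of length $L$, Section~\ref{sub:leak} gives the code for $\lambda\geq1/s$, and Section~\ref{sub:conv} proves the converse. For achievability it is enough to take $g=1$, since the users for $g=2$ form a subset of the users for $g=1$.

We use the following fact about binary linear codes on one-bit messages. A user recovers an unknown bit if some sum of transmissions contains it and no other unknown bit. Otherwise the user learns nothing about that bit.

\subsection{Achievability without Leakage}
\label{sub:ach}

For $t=1$ the scheme below is a rearrangement of those in~\cite{sr,lt}, included for completeness. We set it up for general $t$ because Section~\ref{sec:t} uses it again. The first lemma is the usual weak security property of MDS codes; see~\cite{dau}.

\begin{lem}
\label{lem:blocks}
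Consider $M$ pairwise disjoint sets of messages, called blocks. Suppose that each user misses exactly $t$ elements of one block and at least $t+1$ elements of every other block. Then there is a scalar linear code of length $tM$ with zero error and zero leakage. For $t=1$ it is binary.
\end{lem}

\begin{proof}
Work over $\mathbb F_{2^\kappa}$ with $2^\kappa\geq m$. For each block $S$, send $W_S$ multiplied by a $t\times|S|$ Vandermonde matrix with distinct nodes. For $t=1$ this is the sum of the block, and $\kappa=1$ suffices.

Any $t$ columns are independent, so a user that misses $t$ elements of $S$ decodes them. If it misses more, then for each missing $j\in S$ there are $t$ other missing messages. They make the transmitted vector uniform and independent of $w_j$ and the side information. Different blocks are independent.
\end{proof}

Write $m=(t+1)sq+r$ with $q\geq1$ and $0\leq r<(t+1)s$, and split $r=e_1+e_2$ with $e_1,e_2\geq0$. Place $N=(t+1)q$ \emph{marks} $a_1<\dots<a_N$ on the circle, and put $a_{N+1}=a_1+m$. Choose them so that $a_{n+1}-a_n=s+e_n$ for $n=1,2$, and $a_{n+1}-a_n=s$ otherwise. The messages strictly between $a_n$ and $a_{n+1}$ form \emph{gap} $n$.

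Each window contains at most one mark. The windows with no mark are the $e_1$ windows inside gap~1 and the $e_2$ windows inside gap~2. Partition the marks into $q$ blocks of size $t+1$. These blocks serve all users who hold a mark.

It remains to find, for each $n\in\{1,2\}$ with $e_n>0$, one more block that is disjoint from all the others and has the following property:
\begin{itemize}
\item[$(*)$] the users inside gap $n$ miss exactly $t$ of its elements, and all other users miss more.
\end{itemize}
When describing this block we write $e=e_n$ and shift indices so that the gap is $[1:s+e-1]$. Its users are then $u_1,\dots,u_e$.

Now let $t=1$, so that $L=q+\ceil{r/s}$. If $r=0$ we are done. Otherwise $s\geq2$, and we use two kinds of block.

\paragraph*{Case $2\leq e\leq s$}
Take the set $S=\{1,e,s,s+1\}$. Since $m>2s$, no window contains both $1$ and $s+1$. Thus a user misses only one element exactly when it holds $\{1,e,s\}$ or $\{e,s,s+1\}$. These users are $u_1$ and $u_2,\dots,u_e$, respectively.

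\paragraph*{Case $e=1$}
Take $S=[1:s]\cup\{z\}$, where $z$ lies in another gap and in no other block. A user misses only one element exactly when its window is contained in $S$. The marks $0$ and $s+1$ are not in $S$, so this user is $u_1$.

If $1\leq r\leq s$, choose $(e_1,e_2)=(r,0)$, with $z$ in gap~2 when $r=1$. If $r>s$ and $r\geq4$, choose $(e_1,e_2)=(\ceil{r/2},\floor{r/2})$. The only other possibility is $s=2$ and $r=3$. There we choose $(e_1,e_2)=(2,1)$ with $z$ in gap~3, provided that $q\geq2$. In all these cases Lemma~\ref{lem:blocks} gives length $L$.

This leaves $(m,s)=(7,2)$, where $L=3$. Send
\[
w_0+w_4,\qquad w_1+w_2+w_3,\qquad w_2+w_5+w_6 .
\]
These serve $\{u_6,u_0,u_3,u_4\}$, $\{u_1,u_2\}$ and $\{u_5\}$, respectively. The first transmission shares no message with the others. The sum of the last two contains four messages, of which each user misses at least two. Hence the code is private.

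\subsection{Achievability for $\lambda\geq1/s$}
\label{sub:leak}

If $m<6s$, then $L\leq4$ and the previous code suffices. Let $m\geq6s$, $s\geq2$, $z=3s$ and $\kappa=s$. Write $w_j^{p}$ for bit $p$ of $w_j$. For each layer $p=1,\dots,s$, send the four bits
\begin{equation}
\label{eq:layers}
w_0^p,\quad \sum_{j=p}^sw_j^p,\quad \sum_{j=p}^sw_{-j}^p,\quad w_{-1}^p+w_1^p+w_z^p .
\end{equation}
The length is $4$. Every user that misses $0$ decodes $w_0$. User $u_0$ decodes $w_s$, and user $u_{1-s}$ decodes $w_{-s}$. The remaining users hold $-1$, $0$ and $1$, and they decode $w_z$.

We claim that, apart from its demand, a user can learn from layer $p$ only the bits $w_p^p$ and $w_{-p}^p$. The bit $w_0^p$ occurs in no other transmission and is held or demanded by every user, so we may ignore it.

If a user misses exactly one element of $[p:s]$, that element is $p$ or $s$. If it is $s$ and $s>p$, then the user holds $s-1$, so it is $u_0$ and demands $s$. The third transmission is symmetric. A user that misses exactly one of $-1,1,z$ holds $-1$ and $1$, and so demands $z$.

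For $p\geq2$ the transmissions have disjoint supports, so their sums reveal no further bit. For $p=1$, the sum of the second and third contains $2s$ messages. The other sums of two or more of the last three transmissions contain $\{s,-1,z\}$, $\{-s,1,z\}$ or $\{s,-s,z\}$, and no window contains two elements of any of these triples. So each user misses at least two terms of each such sum. This proves the claim.

The layers are independent, and each undesired message can leak in at most one of them. The leakage is therefore at most one bit, which is $\kappa/s$.

\subsection{Converse}
\label{sub:conv}

\subsubsection{Information inequalities}
This part holds for every $t$ and every $\lambda<1$. We work with a limiting set function, as in the polymatroidal bounds for IC~\cite{bkl} and secure IC~\cite{secconv}.

Assume that $\ell_t^\star(\lambda)$ is finite. Take a sequence of $(\lambda,\epsilon)$-valid codes with $\epsilon\to0$ and $\ell\to\ell_t^\star(\lambda)$. Along a subsequence the demands are constant, and the limit
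\[
\nu(S)=\lim I(W_S;X)/\kappa
\]
exists for every $S\subseteq\Zm$. Put $\nu(B\mid S)=\nu(B\cup S)-\nu(S)$, and omit braces around singletons. The following properties hold.
\begin{itemize}
\item[(F1)] $\nu(\emptyset)=0$, $\nu$ is nondecreasing, and $\nu(\Zm)\leq\ell_t^\star(\lambda)$.
\item[(F2)] If $S\subseteq T$ and $B\cap T=\emptyset$, then $\nu(B\mid S)\leq\nu(B\mid T)$. In particular, $\nu$ is superadditive on disjoint sets.
\item[(F3)] If $A_i\subseteq S$ and $j\in D_i\setminus S$, then $\nu(j\mid S)=1$.
\item[(F4)] If $S\subseteq K_i$ and $j\notin K_i$, then $\nu(j\mid S)\leq\lambda$.
\end{itemize}
Indeed, for disjoint $B$ and $S$, independence of the messages gives $\nu(B\mid S)=\lim I(W_B;X,W_S)/\kappa$, which implies (F2). Fano's inequality gives
\[
H(W_{D_i}\mid X,W_{A_i})/\kappa\leq h_2(\epsilon)+t\epsilon\to0,
\]
where $h_2$ is the binary entropy. This implies (F3). Together with~\eqref{eq:privacy} and
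\[
I(w_j;X,W_{K_i})\leq I(w_j;X,W_{A_i})+H(W_{D_i}\mid X,W_{A_i}),
\]
it also implies (F4).

To \emph{reveal} messages in a given order means to expand $\nu$ as the corresponding sum of increments. All increments are nonnegative. By (F3), a demand revealed after its user's window contributes $1$, as in the acyclic subgraph bound of~\cite{bbjk}.

The next lemma is the mimicking argument of~\cite{tight,lt}.

\begin{lem}
\label{lem:mimic}
If $g=1$, then $i+s\in D_i$ if and only if $i\in D_{i+1}$.
\end{lem}

\begin{proof}
If $i+s\in D_i$, then $A_{i+1}\subseteq K_i$. Any $j\in D_{i+1}\setminus K_i$ would satisfy $1=\nu(j\mid K_i)\leq\lambda$ by (F3) and (F4), which is impossible. So $K_{i+1}\subseteq K_i$. These sets have the same size, hence they are equal, and $i\in D_{i+1}$. The other direction is symmetric.
\end{proof}

\begin{lem}
\label{lem:attach}
If $S\cap A_i=\emptyset$ and $d\in S\cap D_i$, then $\nu(A_i\mid S)\geq1-\nu(d)$.
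\end{lem}

\begin{proof}
By (F2) and (F3), $\nu(A_i\mid S)\geq\nu(A_i\mid d)=\nu(A_i)+1-\nu(d)$.
\end{proof}

\subsubsection{Anchors and free users}
For the rest of this section and in the Appendices, assume $t=1$, \eqref{eq:regime}, $\lambda<1/s$ and $\lambda\leq1/2$. This covers Theorem~\ref{thm:exact} and the first part of Theorem~\ref{thm:leak}.

Call two distinct messages \emph{linked} if every $K_i$ contains both or neither. A linked pair is \emph{near} if some window contains both messages, and \emph{far} otherwise. The elements of far pairs are called \emph{anchors}. A user that holds one element of a far pair must demand the other. Since every message is held by some user, the far pairs are disjoint.

No window contains two anchors. Otherwise its user would have to demand both partners, which are distinct.

Call a user \emph{free} if it holds no anchor. A user that demands an anchor must hold its partner. Thus a user is free if and only if its demand is not an anchor.

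Let $P$ be the number of far pairs, and let $U$ be the set of messages that are not anchors. Reveal $U$, and then reveal the far pairs one at a time. When a pair is revealed in the order $a,b$, a window containing $a$ lies in $U\cup\{a\}$, and its user demands $b$. So each pair contributes at least $1$, and
\begin{equation}
\label{eq:split}
\ell_1^\star(\lambda)\geq P+\nu(U).
\end{equation}

The following two propositions are proved in Appendices~\ref{app:1} and~\ref{app:2}.

\begin{prop}
\label{prop:single}
No message belongs to every $K_i$. Consequently, $\nu(j)\leq\lambda$ for all $j$.
\end{prop}

\begin{prop}
\label{prop:pack}
If $k\geq1$ free users have pairwise disjoint windows, then $\nu(U)\geq\lambda+(1-\lambda)k$.
\end{prop}

Proposition~\ref{prop:single} is the information theoretic counterpart of~\cite[Propositions~1 and~3]{lt}, and its proof is where the threshold $1/s$ arises. The use of disjoint windows comes from~\cite[Proposition~2]{lt}, which gives half a transmission per window for linear codes. Proposition~\ref{prop:pack} shows that, at zero leakage, only far pairs can provide this saving. Every other window costs a full transmission, whatever the code.

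\subsubsection{Counting}
Write $m=2sq+r$ with $0\leq r<2s$, and let $\rho=\ceil{r/s}\in\{0,1,2\}$. Then $L=q+\rho$. For $g=1$, each anchor is held by $s$ users, so there are $m-2sP$ free users. For $s=g=2$, there are $m/2-2P$ free users. In both cases $P\leq q$.

\paragraph*{Case $P\geq1$ or $s\mid m$}
We claim that there are
\[
k=\ceil{m/s}-2P=2(q-P)+\rho
\]
free users with disjoint windows. For $s=g=2$, take all free users. For $g=1$ and $P=0$, tile the circle with $m/s$ windows. For $g=1$ and $P\geq1$, cut the circle at an anchor, so that the free windows become distinct intervals of a line. List them by left endpoint and take those in positions $1,s+1,2s+1,\dots$. This gives $\ceil{(m-2sP)/s}=k$ disjoint windows.

Now apply~\eqref{eq:split} and Proposition~\ref{prop:pack}, using $2(1-\lambda)\geq1$. If $\rho=0$, we get $\ell_1^\star(\lambda)\geq P+(1-\lambda)k\geq q$, which also holds when $k=0$. If $\rho\geq1$, we get
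\begin{align*}
\ell_1^\star(\lambda)&\geq P+\lambda+(q-P)+(1-\lambda)\rho\\
&=L-(\rho-1)\lambda .
\end{align*}
In particular, $\ell_1^\star(\lambda)\geq L$ when $s\mid m$, because then $\rho\leq1$.

\paragraph*{Case $P=0$ and $s\nmid m$}
Here $g=1$ and all users are free. There are $\floor{m/s}=2(q-1)+\rho+1$ disjoint windows, so
\[
\ell_1^\star(\lambda)\geq\lambda+(q-1)+(1-\lambda)(\rho+1)=L-\rho\lambda .
\]

In both cases $\ell_1^\star(\lambda)\geq L-2\lambda$. This completes the proof of Theorem~\ref{thm:leak}, and setting $\lambda=0$ gives Theorem~\ref{thm:exact}.

\section{Proof of Theorem~\ref{thm:t}}
\label{sec:t}

\subsection{Achievability}
Use the marks of Section~\ref{sub:ach}. If $r=0$, their $q$ blocks serve all users, and the length is $tq$. Otherwise let $s,q\geq2$, and choose $e_1=\ceil{r/2}$ and $e_2=\floor{r/2}$. Both are at most $(t+1)s/2$.

Consider a gap $[1:s+e-1]$ with $e=e_n>0$. Choose two distinct residue classes modulo $s$ that together contain $0$ and $e$. Let $C_n$ consist of the integers of the gap that lie in these classes. Then $|C_n|=2\ceil{e/s}$ if $s\nmid e$, and $|C_n|=2e/s+1$ if $s\mid e$. In either case $2\leq|C_n|\leq t+2$.

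A window inside the gap contains exactly two elements of $C_n$. Any other window that meets the gap contains exactly one of the marks $0$ and $s+e$. That mark is the window's representative of one of the two classes, so the window contains at most one element of $C_n$.

Enlarge $C_1$ to size $t+2$ with elements of $\{a_j+1:3\leq j\leq t+2\}$. If $e_2>0$, enlarge $C_2$ to size $t+2$ with elements of $\{a_j+1:t+3\leq j\leq2t+2\}$. These elements exist because $N\geq2t+2$, and they are not marks because $s\geq2$. Each added element is at circular distance at least $s$ from the rest of its block, so no window contains it together with another element of that block.

The new blocks are therefore disjoint and satisfy $(*)$. Lemma~\ref{lem:blocks} gives length at most $t(q+2)$.

\subsection{Converse}
Let $\lambda=0$ and $k=\floor{m/s}$. We must show that $\nu(\Zm)\geq k-q$. Expanding $\nu([i:i+s])$ in two ways gives
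\[
\nu(A_i)+\nu(i+s\mid A_i)=\nu(A_{i+1})+\nu(i\mid A_{i+1}).
\]
By Lemma~\ref{lem:mimic}, (F3) and (F4), the two conditional terms are both $1$ or both $0$. Hence $\nu(A_i)$ has the same value $c$ for all $i$. Fix the $k$ users with the disjoint windows $A_0,A_s,\dots,A_{(k-1)s}$.

\paragraph*{Case $c>0$}
Each window $A_i$ contains some $j$ with $\nu(j\mid[i:j-1])>0$. Since $[i:j-1]\subseteq A_{j-s}$, property (F4) forces $j\in D_{j-s}$. Reveal $0,1,\dots,ks-1$ in order. Each of the last $k-1$ fixed windows contains such a $j$, and this $j$ is revealed after $A_{j-s}$. Therefore $\nu(\Zm)\geq k-1\geq k-q$.

\paragraph*{Case $c=0$}
Now $\nu(j)=0$ for all $j$, so Lemma~\ref{lem:attach} gives an increment of at least $1$ whenever it applies. For a nonempty set $C$ of fixed users, let $Z_C$ be the union of their windows. Call $C$ \emph{closed} if all demands of its members lie in $Z_C$. A nonempty intersection of closed sets is closed, so distinct minimal closed sets are disjoint.

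Let $C$ be a minimal closed set. Since $Z_C$ contains some $K_i$, we have $\nu(Z_C)\geq t$. We also have $\nu(Z_C)\geq|C|-1$. To see this, reveal one window of $C$. As long as some members remain, they do not form a closed set. So one of them has a revealed demand, and its window can be revealed next with increment at least $1$.

Thus $\nu(Z_C)\geq|C|$ unless $|C|\geq t+1$, in which case the shortfall is at most $1$. At most $\floor{k/(t+1)}=q$ minimal closed sets are this large.

Reveal the sets $Z_C$ for all minimal closed $C$, and then all messages outside the fixed windows. No nonempty set of remaining users is closed, since it would contain a minimal closed set. Their windows can therefore be revealed one at a time, each with increment at least $1$. By superadditivity, the total is at least $k-q=tq+\floor{r/s}$.

\section{Conclusion}
\label{sec:concl}

We determined the information theoretically optimal length of the private PICOD$(1)$ in all feasible cases where~\cite{lt} gave only linear-code bounds. For $s\geq2$, the number of whole transmissions stays the same for every leakage below $1/s$, and is at most four from $1/s$ on. For $t$ desired messages and $g=1$, the optimum was found exactly when $(t+1)s\mid m$, and to within $2t$ when $s\geq2$ and $m\geq2(t+1)s$.

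We have not determined the exact value of $\ell_t^\star$ for $t\geq2$ when $(t+1)s\nmid m$. The exact fractional value of $\ell_1^\star(\lambda)$ also remains open when $\lambda\geq1/s$, and when $\lambda>0$ and $s\nmid m$.

\appendices

\section{Proof of Proposition~\ref{prop:single}}
\label{app:1}

First let $g=1$, and suppose without loss of generality that $0\in K_i$ for all $i$. Then $u_1,\dots,u_{m-s}$ all demand $0$, and Lemma~\ref{lem:mimic} gives $d_0=s$. Starting from $\{0\}$ and revealing $1,\dots,s$ in increasing order, we obtain $\nu([1:s]\mid0)\geq1$.

Now reveal the same messages in decreasing order. For $1\leq j\leq s$ we have $j+1\leq m-s$, so $K_{j+1}=\{0\}\cup[j+1:j+s]$. This set does not contain $j$. By (F4),
\[
\nu([1:s]\mid0)=\sum_{j=1}^s\nu\big(j\mid\{0\}\cup[j+1:s]\big)\leq s\lambda<1,
\]
which is a contradiction.

Next let $s=g=2$, so that there are at least three users and their windows are disjoint. Suppose that $x\in K_i$ for all $i$. Let $\{x,x'\}$ be the window containing $x$, and let $y$ be the demand of its user. By (F3), $\nu(\{x',y\}\mid x)\geq1$.

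All other users demand $x$. A user holding neither $x$ nor $y$ gives $\nu(y\mid x)\leq\lambda$ by (F4). The user holding $y$ gives $\nu(x'\mid\{x,y\})\leq\lambda$. Hence $1\leq2\lambda$, which contradicts $\lambda<1/2$.

So each message $j$ lies outside some $K_i$, and (F4) with $S=\emptyset$ gives $\nu(j)\leq\lambda$.

\section{Proof of Proposition~\ref{prop:pack}}
\label{app:2}

Call the $k$ given windows \emph{selected}. They lie in $U$, and so do the demands of their users. Form a directed graph on the selected windows, with an arc from $A_i$ to $A_{i'}$ when $d_i\in A_{i'}$. It has no self-loops and its out-degrees are at most one. Its directed cycles are therefore vertex-disjoint and have length at least two.

\begin{lem}
\label{lem:cycle}
For each directed cycle of length $p$ there is a set $Z\subseteq U$ with $\nu(Z)\geq p-\lambda$. It contains the windows of the cycle and meets no other selected window. The sets for different cycles are disjoint.
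\end{lem}

\begin{proof}
Let the cycle be $B_1,\dots,B_p$, where the user of $B_n$ demands $x_{n+1}\in B_{n+1}$, with subscripts modulo $p$.

\emph{Case 1: $x_1$ and $x_2$ are not linked.}
Take $Z=B_1\cup\dots\cup B_p$, and put $T=B_2\cup\dots\cup B_p\cup\{x_1\}$. Reveal $B_2,\dots,B_p,x_1$ in order. The first window contributes at least $\nu(x_2)$, and each of $x_3,\dots,x_p,x_1$ contributes $1$. Hence
\[
\nu(T)\geq\nu(x_2)+p-1 .
\]
By (F2) and (F3),
\begin{align*}
\nu(B_1\setminus\{x_1\}\mid T)&\geq\nu(B_1\setminus\{x_1\}\mid\{x_1,x_2\})\\
&=\nu(B_1)+1-\nu(\{x_1,x_2\})\\
&\geq\nu(x_1)+1-\nu(\{x_1,x_2\}).
\end{align*}
Adding the two bounds gives $\nu(Z)\geq p-\gamma$, where
\[
\gamma=\nu(\{x_1,x_2\})-\nu(x_1)-\nu(x_2).
\]
Note that $\gamma\leq\nu(x_1\mid x_2)$ and $\gamma\leq\nu(x_2\mid x_1)$. Some $K_i$ contains exactly one of $x_1,x_2$, so (F4) gives $\gamma\leq\lambda$.

\emph{Case 2: $x_1$ and $x_2$ are linked.}
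Then $p=2$, since for $p\geq3$ the user of $B_p$ demands $x_1$ and misses $x_2$. The pair is near, because $x_1$ is not an anchor. This forces $g=1$: when $s=g=2$, each message lies in only one window, and $x_1,x_2$ lie in different ones.

Represent the pair by integers $a<b\leq a+s-1$. Represent the two windows by integer intervals $[i:i+s-1]\ni a$ and $[j:j+s-1]\ni b$. They are disjoint, so
\[
i\leq a\leq i+s-1<j\leq b .
\]
Let $G=[i+s:j-1]$ be the possibly empty stretch between them, and take
\[
Z=B_1\cup B_2\cup G=[i:j+s-1].
\]
This interval does not overlap itself modulo $m$, because $j\leq i+2s-2<i+m$ and the second window does not contain $i+m$. The stretch $G$ has fewer than $s$ elements and is bordered by $B_1$ and $B_2$. Hence it meets no selected window, nor the corresponding stretch of any other cycle.

User $u_{a+1}$ holds $b$ and misses $a$, so it demands $a$. Since $a$ is not an anchor, this user is free, and $G\subseteq A_{a+1}\subseteq U$. By Lemma~\ref{lem:mimic}, $d_a=a+s$. Similarly, user $u_{b-s}$ holds $a$ and misses $b$, so $d_{b-s}=b$.

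Finally, $i\leq b-s$ and $j\geq a+1$, so $Z\supseteq[b-s:a+s]$. Reveal $Z$ from left to right. The distinct messages $b$ and $a+s$ each contribute $1$, and therefore $\nu(Z)\geq2=p$.
\end{proof}

We now prove the proposition. First we find a set $S\subseteq U$ that contains $k_0\geq1$ selected windows, including all those on cycles, meets no other selected window, and satisfies
\begin{equation}
\label{eq:seed}
\nu(S)\geq\lambda+(1-\lambda)k_0 .
\end{equation}
If the graph has a cycle, let $S$ be the union of the sets given by Lemma~\ref{lem:cycle}. For $p\geq2$ we have $p-\lambda\geq\lambda+(1-\lambda)p$, so~\eqref{eq:seed} follows by superadditivity. If there is no cycle, some selected window $A_i$ has no outgoing arc. Then $S=K_i$ satisfies~\eqref{eq:seed} with $k_0=1$, by (F3).

Next, add to $S$ every demand of the $k$ users that lies in no selected window. This does not decrease $\nu(S)$. Following arcs from any vertex leads to a cycle or to a vertex with no outgoing arc. So the remaining $k-k_0$ windows can be added one at a time, each when its user's demand is already in $S$. By Lemma~\ref{lem:attach} and Proposition~\ref{prop:single}, each addition increases $\nu(S)$ by at least $1-\lambda$. The final set lies in $U$, and hence $\nu(U)\geq\lambda+(1-\lambda)k$.

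\end{document}
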